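# Polylogarithmic Preference Regret for Online Reinforcement Learning from Human Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online *reinforcement learning from human feedback* (RLHF) improves a language model using comparisons gathered during training. Its *preference regret* is the total win rate, against a sampler policy, that it loses relative to the KL-regularized optimal policy. For $d$-dimensional linear rewards of norm at most $S$ in a finite class $\mathcal R$, Zhang et al. (2026) bound this regret over $T$ rounds by $\tilde O(\sqrt T\log|\mathcal R|+e^{O(S)}d\sqrt T)$. Their bound under representation diversity also grows as $\sqrt T$. We give an algorithm with preference regret
$$\tilde O\big(d\min\{\sqrt T,\,1/\beta\}+e^Sd^2\big),$$
where $\beta$ is the KL coefficient. For every fixed $\beta>0$ this is polylogarithmic in $T$, and it requires neither diversity nor a finite class. Lower bounds show that the first term is optimal up to logarithms and that every polylogarithmic bound needs an exponential term. On diverse tasks, we also obtain logarithmic regret using only mixtures of the given policies.

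## 1 Introduction

In *online RLHF*, a language model generates responses, learns which of them are preferred, and is updated before the next comparison. A natural measure of progress is its win rate against the policy that supplies the competing response. Summing the shortfall in this win rate over the rounds gives the *preference regret* of Chen et al. (2025).

Keeping this regret small requires exploration, because a response that is never generated is never evaluated. Several methods therefore add an optimistic bonus to *direct preference optimization* (DPO) (Rafailov et al., 2023; Xie et al., 2024; Chen et al., 2025). Zhang et al. (2026) build the bonus from the covariance of past comparisons. For their method, DEPO, they state a regret bound of order $e^{O(S)}d\sqrt T$, and one of order $e^{O(S)}\sqrt{dT/\gamma}$ when the comparisons have diversity $\gamma$.

These bounds leave the true rate open. Diversity never exceeds $1/d$, so the second is no smaller than the first. Moreover, neither uses the fact that the comparator is a Gibbs policy at a positive temperature $\beta$. Logarithmic regret is known for the KL-regularized reward (Zhao et al., 2025). However, the win rate has no regularizer, and passing to it through Pinsker's inequality gives $\sqrt T$ again.

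We propose *cooled exploration for preference optimization* (CEPO), whose preference regret is $\tilde O(d\min\{\sqrt T,1/\beta\}+e^Sd^2)$. CEPO restricts attention to nearly optimal responses and learns a Gibbs policy on them at temperature $\beta/2$. The loss in win rate is then quadratic in the estimation error. It is also proportional to the local slope of the sigmoid, which removes $e^S$ from the leading term. A modified squared elliptical bonus makes that term linear in $d$. We prove a matching lower bound for it, and we show that on diverse tasks logarithmic regret is possible without cooling.

## 2 Preliminary

This section fixes the model and recalls the guarantee that we improve.

Prompts are drawn independently from $\rho$. The response set $\mathcal Y$ is finite, and its size enters none of our bounds. The reference policy $\pi_{\rm ref}$ has full support. In round $t$, the history determines a policy $\pi_t$ and a sampler $\pi_t^{\rm sam}$, both known to the learner. Given $x_t\sim\rho$, responses $y_t\sim\pi_t(\cdot\mid x_t)$ and $y_t'\sim\pi_t^{\rm sam}(\cdot\mid x_t)$ are drawn independently. The learner observes them and the label $z_t=\mathbf 1\{y_t\succ y_t'\}$.

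**Assumption 1 (Bradley–Terry model).** Given the history and $(x_t,y_t,y_t')$, we have $z_t=1$ with probability $\sigma(r^*(x_t,y_t)-r^*(x_t,y_t'))$, where $\sigma(m)=1/(1+e^{-m})$.

**Assumption 2 (Linear realizability).** For a known map $\phi$ into $\mathbb R^d$ and a known $S\ge1$, we have $r^*=\langle\theta^*,\phi\rangle$ with $\theta^*\in\Theta_S=\{\theta:\|\theta\|_2\le S\}$. The differences $\psi(x,y,y')=\phi(x,y)-\phi(x,y')$ have norm at most $1$.

**Assumption 3 (Finite reward class).** The reward $r^*$ belongs to a known finite class $\mathcal R$.

Write $\psi_t=\psi(x_t,y_t,y_t')$. The win rate of $\pi$ against $\pi'$ and the preference regret are
$$\zeta(\pi,\pi')=\mathbb E_{x\sim\rho,\,y\sim\pi,\,y'\sim\pi'}\,\sigma\big(r^*(x,y)-r^*(x,y')\big),\qquad \mathrm R_{\rm pref}(T)=\sum_{t=1}^T\big[\zeta(\pi^*,\pi_t^{\rm sam})-\zeta(\pi_t,\pi_t^{\rm sam})\big].$$

**Comparator and Sampler.** DPO associates with a reward $r$ the policy $\pi_r\propto\pi_{\rm ref}\,e^{r/\beta}$. The comparator is $\pi^*=\pi_{r^*}$, as specified in Appendix A.1 of Zhang et al. (2026). Their sampler is *refreshed* every $H\ge1$ rounds, meaning that $\pi_t^{\rm sam}=\pi_{H\lfloor(t-1)/H\rfloor+1}$. We also treat a *fixed* sampler, and an *arbitrary* one that may depend on the history in any way.

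**The DEPO Guarantee.** Under Assumptions 1–3, Theorem 1 of Zhang et al. (2026) states that, with high probability,
$$\mathrm R_{\rm pref}(T)=\tilde O\big(\sqrt T\log(|\mathcal R|/\delta)+e^{O(S)}d\sqrt T\big).\tag{1}$$
On $\gamma$-diverse tasks (Definition 1 below), $d\sqrt T$ is replaced by $\sqrt d(\sqrt{T/\gamma}+\gamma^{-2})$.

**Notation.** Let $\kappa=\sigma'(S)$, so that $4+S^2\le1/\kappa\le4e^S$. For $\delta\in(0,1)$, let $\ell=\log(30S^2T^3/\delta)$. The letter $K$ denotes absolute constants. An $\varepsilon$-net of a set is a maximal $\varepsilon$-separated subset. Every net used below has at most $(3ST)^d\le e^{d\ell}$ points.

## 3 Algorithm and Theory

We first reduce preference regret to a weighted KL divergence. We then design a bonus that controls this divergence, assemble the algorithm, and state the guarantees.

### 3.1 Cooling on the Competitive Responses

Let $V_t=S^{-2}I+\sum_{i<t}\psi_i\psi_i^\top$. Let $\bar\theta_t$ maximize the likelihood of the first $t-1$ labels over a fixed $1/T$-net of $\Theta_S$. Define
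$$\mathrm{wd}_t(x)=\max_{y,y'}\|\psi(x,y,y')\|_{V_t^{-1}},\qquad \xi=\tfrac1{56}\sqrt{\kappa/(d\ell)}.$$
At each round $t\in\{1,2,4,\dots\}$, the prompts that satisfy $\mathrm{wd}_t(x)\le\xi$ and belong to no earlier cohort form a new *cohort* $X$. The cohort keeps the estimate $\bar\theta=\bar\theta_t$ permanently. On a prompt outside all cohorts, the learner plays one of two responses attaining $\mathrm{wd}_t(x)$, each with probability $1/2$.

Lemma 3 will show that, with high probability, every cohort satisfies
$$\theta^*\in\Theta_X:=\big\{\theta\in\Theta_S:\ |\langle\theta-\bar\theta,\psi(x,y,y')\rangle|\le\tfrac18\ \text{ for all }x\in X,\ y,y'\in\mathcal Y\big\}.\tag{2}$$

Fix $x\in X$. Let $\bar y$ maximize $\langle\bar\theta,\phi(x,\cdot)\rangle$, and let $\bar m(x,y)=\langle\bar\theta,\psi(x,\bar y,y)\rangle\in[0,S]$ be the estimated gap of $y$. Define the *band* and the *cooled policy* by
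$$\mathcal B(x)=\{y:\bar m(x,y)\le\tfrac38\},\qquad \pi^\circ(y\mid x)\propto\mathbf 1\{y\in\mathcal B(x)\}\,\pi_{\rm ref}(y\mid x)\,e^{r^*(x,y)/\tau},\quad \tau=\beta/2.$$
Let $\Phi(y)=y$ if $\bar m(x,y)\le1/4$, and $\Phi(y)=\bar y$ otherwise. The *slope* of the sampler is
$$s_t(x)=\mathbb E_{y'\sim\pi_t^{\rm sam}(\cdot\mid x)}\,\sigma'(\bar m(x,y'))\in[\kappa,1/4].$$

**Lemma 1 (Cooling).** *Assume (2), and let $x\in X$. Draw a response from a distribution $p$ on $\mathcal B(x)$, and apply $\Phi$ to it with probability $1/2$. At prompt $x$, its win rate against $\pi_t^{\rm sam}$ falls short of that of $\pi^*$ by at most*
$$2\beta\,s_t(x)\,\mathrm{KL}\big(p\,\|\,\pi^\circ(\cdot\mid x)\big).$$

It therefore suffices to learn $\pi^\circ$ in a slope-weighted KL divergence. We do so in *runs*. A run on $X$ has a fixed weight $w:X\to[\kappa,1]$ and a number $\Lambda\le2/\kappa$ such that, in all its rounds,
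$$s_t(x)\le w(x)\le\Lambda s_t(x)\qquad\text{for all }x\in X.\tag{3}$$

### 3.2 Bonus Design

Let $\mathcal N\ni0$ be a $1/(ST)$-net of the unit ball. For $x\in X$ and $a,a'\in\mathcal B(x)$, let $v(x,a,a')$ be the point of $\mathcal N$ nearest to $\sqrt{w(x)}\,\psi(x,a,a')$. Given a list of vectors $(v_i)$, define the *radius*
$$u(v)=\min\Big\{1,\ \min_c\Big[S^2\Big\|v-\sum_ic_iv_i\Big\|_2^2+\|c\|_2^2+\|c\|_\infty\Big]\Big\}.\tag{4}$$
Let $c(v)$ be the inner minimizer if $u(v)<1$, and let $c(v)=0$ otherwise.

**Remark 1.** Without $\|c\|_\infty$, the inner minimum equals $v^\top(S^{-2}I+\sum_iv_iv_i^\top)^{-1}v$, the square of the elliptical norm used by DEPO. The extra term limits the influence of each observation. We need it because linearizing the sigmoid slightly biases the labels.

### 3.3 The Complete Algorithm

A run proceeds in epochs $k=1,2,\dots$ of $n_k=2^{k-1}$ consecutive rounds.

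Each epoch starts a Bayesian forecaster from the uniform prior on a $1/T$-net of $\Theta_X$, and updates it on the rounds with $x_t\in X$. Let $\sigma(\hat m_t)$ be its predictive probability that $y_t\succ y_t'$, and let $\bar m_t=\bar m(x_t,y_t')$. The linearized label is
$$\tilde z_t=\hat m_t-\bar m_t+\frac{z_t-\sigma(\hat m_t)}{\sigma'(\hat m_t)}.$$
For a sufficiently large absolute constant $K_0$, the exploration weight is
$$\alpha=K_0\big(d\ell/\kappa+\min\{\Lambda\ell/\beta,\ \sqrt{\Lambda T}\}\big).\tag{5}$$

> **Algorithm 1: One run of CEPO on a cohort $X$**
>
> Set $\hat r_1=0$. For each epoch $k$:
>
> 1. Set $\hat\pi_k(y\mid x)\propto\mathbf 1\{y\in\mathcal B(x)\}\,\pi_{\rm ref}(y\mid x)\,e^{\hat r_k(x,y)/\tau}$.
> 2. In each round $t$ of the epoch:
>    - Let $u_t$ be the radius (4) for the earlier vectors of this epoch. Set $b_t(x,y)=\mathbb E_{a'\sim\hat\pi_k}u_t(v(x,y,a'))$ and $q_t(y\mid x)\propto\hat\pi_k(y\mid x)\exp\big(\alpha b_t(x,y)/(\tau w(x))\big)$.
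>    - If $x_t\notin X$, record $v_t=0$ and $U_t=0$, and go to the next round.
>    - Draw independently $a_t\sim q_t(\cdot\mid x_t)$, $a_t'\sim\hat\pi_k(\cdot\mid x_t)$, and fair coins $\varsigma_t\in\{\pm1\}$ and $\chi_t\in\{0,1\}$.
>    - Select $a_t$ if $\varsigma_t=1$, and $a_t'$ otherwise. Play the selected response if $\chi_t=1$, and its image under $\Phi$ otherwise.
>    - Record $v_t=v(x_t,a_t,a_t')$ and $U_t=4\chi_t\varsigma_t\sqrt{w(x_t)}\,\sigma'(\bar m_t)\,\tilde z_t/s_t(x_t)$.
> 3. Compute $c(\cdot)$ from all vectors of the epoch. Set $\hat r_{k+1}(x,y)=w(x)^{-1/2}\,\mathbb E_{a'\sim\hat\pi_k}\sum_tc_t(v(x,y,a'))\,U_t$.

Each cohort uses at most two runs, chosen so that (3) holds.

- **Fixed sampler.** Use one run with $w=s_t$ and $\Lambda=1$.
- **Refreshed sampler.** The sampler is fixed until the first refresh at or after the creation of the cohort, so use $w=s_t$ and $\Lambda=1$ until then. At that refresh, start a second run with $w=1$ and $\Lambda=5$. From then on the sampler is supported on the band, so $s_t\ge\sigma'(3/8)>1/5$.
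- **Arbitrary sampler.** Use one run with $w=1$ and $\Lambda=1/\kappa$.

CEPO does not need to know $\rho$. It uses exponentially large nets, so our guarantee is statistical and makes no claim of computational efficiency.

### 3.4 Regret Guarantees

**Theorem 1.** *Under Assumptions 1 and 2, let the sampler be fixed, or refreshed with any interval $H$. For every $\beta>0$, with probability at least $1-\delta$, CEPO satisfies*
$$\mathrm R_{\rm pref}(T)\le K\ell^5\Big(d\min\Big\{\sqrt T,\frac1\beta\Big\}+\frac{d^2}\kappa\Big).$$
*For an arbitrary sampler, the same bound holds with the minimum replaced by $\min\{\sqrt{T/\kappa},\,1/(\kappa\beta)\}$.*

**Remark 2.** At fixed $\beta$, Theorem 1 replaces the $\sqrt T$ in (1) by a power of $\log T$. It also removes $|\mathcal R|$ and makes the exponential cost additive. Up to logarithms it is never worse than (1), because the regret is at most $T$ and $\min\{T,d^2/\kappa\}\le d\sqrt{T/\kappa}$. The proof bounds the positive part of the loss at each prompt and round, so it does not rely on cancellation between rounds or prompts.

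Unlike DEPO, CEPO plays policies outside $\Pi=\{\pi_r:r\in\mathcal R\}$, and they need not converge to $\pi^*$. On diverse tasks, a fast rate is also possible with mixtures of $\Pi$ that do converge.

**Definition 1 (Representation diversity).** The interaction is *$\gamma$-diverse* if $\mathbb E[\psi_t\psi_t^\top\mid\text{history}]\succeq\gamma I$ in every round.

This is the condition of Zhang et al. (2026), applied to the policy pairs of the algorithm at hand. If it holds for all pairs from $\Pi$, then it holds for all pairs of mixtures. Taking traces shows that $\gamma\le1/d$.

Under Assumptions 2 and 3, we may discard the members of $\mathcal R$ that violate Assumption 2 and regard $\mathcal R$ as a subset of $\Theta_S$. Let $\iota=\log(|\mathcal R|/\delta)$. Before round $t$, let $\hat\theta_t$ maximize the log-likelihood over $\mathcal R$. Let $\mathcal C_t$ contain the parameters within $2\iota$ of this maximum, and let $\hat\zeta_t$ be the win rate computed with $\hat\theta_t$. Choose a mixture $\pi_t$ of $\{\pi_\theta:\theta\in\mathcal C_t\}$ such that
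$$\hat\zeta_t(\pi_t,\pi_t^{\rm sam})\ge\hat\zeta_t(\pi_\theta,\pi_t^{\rm sam})\qquad\text{for all }\theta\in\mathcal C_t.\tag{6}$$
If the sampler is already determined, a best response satisfies (6). In a refresh round we have $\pi_t^{\rm sam}=\pi_t$, and we take a minimax strategy of the finite symmetric constant-sum game $\hat\zeta_t$. Like the theoretical DEPO update, this rule uses expectations over $\rho$.

**Theorem 2.** *Under Assumptions 1–3 and $\gamma$-diversity, with probability at least $1-\delta$, the rule (6) satisfies*
$$\mathrm R_{\rm pref}(T)\le1+\frac{4\iota(1+\log T)}{\kappa\gamma\beta},\qquad \mathrm{KL}\big(\pi_t(\cdot\mid x)\,\|\,\pi^*(\cdot\mid x)\big)\le\frac{4\iota}{\kappa\gamma\beta^2(t-1)}$$
*for all $T$, all $t\ge2$ and all $x$.*

The following lower bounds apply to every learner, whichever policies it uses.

**Theorem 3.** *Fix a learner.*

*(a) Let $T\ge d^2$ and $\beta\le1/(d\log(10T))$. For every rule that selects the sampler from the history, some task satisfying Assumptions 1–3 has*
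$$\mathbb E\,\mathrm R_{\rm pref}(T)\ge\frac d{100}\min\Big\{\sqrt T,\frac1{\beta\log(10T)}\Big\}.$$
*If the sampler is $\pi_{\rm ref}$, the interaction is $1/(4d)$-diverse.*

*(b) Let $H=1$ and $\beta\le1$. For every integer $N$ with $32\le N\le\min\{e^{(d-1)/16},e^{S/48}\}$, some task satisfying Assumptions 1–3 has $\mathbb E\,\mathrm R_{\rm pref}(N^2)\ge N/40$.*

**Remark 3.** For fixed and refreshed samplers, Theorems 1 and 3(a) give the minimax rate $\tilde\Theta(d\min\{\sqrt T,1/\beta\})$ whenever $\min\{\sqrt T,1/\beta\}\ge e^Sd\log(10T)$. In particular, $\sqrt T$ is unavoidable as $\beta\to0$. Part (b), with $d=S$ and $\beta=1$, rules out any bound that is polynomial in $d$, $S$, $1/\beta$ and $\log T$. We do not determine the exact order of the additive term.

## 4 Related Work

We compare with earlier guarantees and then credit the techniques that we borrow.

**Regret in Online RLHF.** The closest results are the $\sqrt T$ bounds on preference regret of Zhang et al. (2026) and Chen et al. (2025). The latter concerns a fixed sampler and carries a bias term proportional to $\beta T$. Bounds of order $\sqrt T$ with the curvature confined to lower-order terms are known for logistic bandits (Abeille et al., 2021) and dueling bandits (Di et al., 2024). For $\beta\le1/\sqrt T$, Theorem 1 has this familiar form, and our contribution is the rate for larger $\beta$.

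Fast rates are known for other criteria. For the KL-regularized reward, the bound of Zhao et al. (2025) is $\tilde O(d^2/\beta)$ in the linear case, and Ji et al. (2026) obtain nearly tight bounds for multi-armed bandits. Wang et al. (2026) treat preference feedback, and Lee et al. (2026) treat regularized games under feature diversity. Kang (2026) bounds a zero-temperature regret by a constant under a reward-gap condition. Theorem 1 concerns the unregularized win rate and assumes no gap. That a suboptimal benchmark can permit small regret is also the theme of satisficing bandits (Michel et al., 2023).

**Exploration Techniques.** Our induction over epochs follows Agarwal et al. (2014) and Simchi-Levi and Xu (2022). Squared uncertainty bonuses appear in Xu and Zeevi (2020), and label-independent designs in Zanette et al. (2021). The random sign is the action centering of Greenewald et al. (2017). The linearized label is a one-step correction, as used for logistic bandits by Bae and Lee (2026).

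In the proofs, Lemma 2(b) is the likelihood argument of T. Zhang (2006), and Lemma 4 uses the weights of He et al. (2022). Lemma 6 is a PAC-Bayesian change of measure related to the weighted Pinsker inequalities of Bolley and Villani (2005). The minimax strategy in (6) is a von Neumann winner (Dudík et al., 2015). The lower bounds adapt the standard hypercube (Lattimore and Szepesvári, 2020) and the packing idea of Dong et al. (2019).

## 5 Conclusion

Preference regret against the KL-regularized optimal policy need not grow as $\sqrt T$. With linear Bradley–Terry rewards it can be made polylogarithmic in $T$, and its leading term $d/\beta$ is optimal up to logarithms. The exact additive term and an efficient implementation remain open.

## References

- M. Abeille, L. Faury, C. Calauzènes. Instance-wise minimax-optimal algorithms for logistic bandits. AISTATS, 2021.
- A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, R. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. ICML, 2014.
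- S. Bae, D. Lee. Logistic bandits with $\tilde O(\sqrt{dT})$ regret without context diversity assumptions. arXiv:2604.22161, 2026.
- F. Bolley, C. Villani. Weighted Csiszár–Kullback–Pinsker inequalities and applications to transportation inequalities. Ann. Fac. Sci. Toulouse, 2005.
- M. Chen, Y. Chen, W. Sun, X. Zhang. Avoiding exp(R) scaling in RLHF through preference-based exploration. arXiv:2502.00666, 2025.
- Q. Di, J. He, Q. Gu. Nearly optimal algorithms for contextual dueling bandits from adversarial feedback. arXiv:2404.10776, 2024.
- S. Dong, T. Ma, B. Van Roy. On the performance of Thompson sampling on logistic bandits. COLT, 2019.
- M. Dudík, K. Hofmann, R. Schapire, A. Slivkins, M. Zoghi. Contextual dueling bandits. COLT, 2015.
- D. Freedman. On tail probabilities for martingales. Ann. Probab., 1975.
- K. Greenewald, A. Tewari, S. Murphy, P. Klasnja. Action centered contextual bandits. NeurIPS, 2017.
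- J. He, D. Zhou, T. Zhang, Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. NeurIPS, 2022.
- K. Ji, Q. Zhao, H. Zhao, Q. Di, Q. Gu. Near-optimal regret for KL-regularized multi-armed bandits. arXiv:2603.02155, 2026.
- E. H. Kang. Demystifying the unreasonable effectiveness of greedy alignment methods. arXiv:2604.17207, 2026.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- J. Lee, M. Hong, K.-S. Jun, C. Yun, S.-Y. Yun. Provably efficient regularized online RLHF with generalized bilinear preferences. arXiv:2602.23116, 2026.
- T. Michel, H. Hajiabolhassan, R. Ortner. Regret bounds for satisficing in multi-armed bandit problems. TMLR, 2023.
- R. Rafailov et al. Direct preference optimization: Your language model is secretly a reward model. NeurIPS, 2023.
- D. Simchi-Levi, Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. Math. Oper. Res., 2022.
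- Z. Wang, H. Hong, H. Wang. When greedy sampling explores: KL-regularized contextual bandits without eluder-dimension dependence. arXiv:2609.13564, 2026.
- T. Xie et al. Exploratory preference optimization: Harnessing implicit $Q^*$-approximation for sample-efficient RLHF. arXiv:2405.21046, 2024.
- Y. Xu, A. Zeevi. Upper counterfactual confidence bounds: A new optimism principle for contextual bandits. arXiv:2007.07876, 2020.
- A. Zanette, K. Dong, J. Lee, E. Brunskill. Design of experiments for stochastic contextual linear bandits. NeurIPS, 2021.
- T. Zhang. From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. Ann. Statist., 2006.
- Z.-Y. Zhang, Y. Tang, J. Zhang, L. Ma, M. Sugiyama. Data-dependent exploration for online reinforcement learning from human feedback. arXiv:2605.04477, 2026.
- H. Zhao, C. Ye, W. Xiong, Q. Gu, T. Zhang. Logarithmic regret for online KL-regularized reinforcement learning. ICML, 2025.

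## A Appendix

The lemmas come first, followed by the proofs of the three theorems. Throughout, $\delta'=\delta/(10T^2)$, so $\log(1/\delta')\le\ell$ and $3e^{-\ell}/\delta'\le1/T$.

### A.1 Technical Lemmas

Since $|\sigma''|\le\sigma'$, the derivative $\sigma'$ changes by a factor of at most $e^{1/2}<2$ over a distance of $1/2$. For $x\in X$, $y\in\mathcal B(x)$, $y'\in\mathcal Y$ and $\theta\in\Theta_X$,
$$\big|\langle\theta,\psi(x,y,y')\rangle-\bar m(x,y')\big|\le\tfrac18+\bar m(x,y)\le\tfrac12.\tag{7}$$

**Proof of Lemma 1.** Suppress $x$, write $r=r^*$, and let $g(a)=\mathbb E_{y'\sim\pi_t^{\rm sam}}\sigma(a-r(y'))$. By (2), the interval $J=[\min_{\mathcal B}r,\max_{\mathcal B}r]$ has length at most $1/2$. Hence $\max_Jg'\le2\min_Jg'$. Also, (7) gives $g'\le2s_t$ on $J$.

Let $r_0$ be the largest of $\min_{\mathcal B}r$ and the rewards outside $\mathcal B$. Put $G(y)=g(\max\{r(y),r_0\})$. Outside $\mathcal B$, the function $G$ takes its minimum value, so
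$$\mathbb E_{\pi^*}g(r)\le\mathbb E_{\pi^*}G\le\mathbb E_{\pi^*_{\mathcal B}}G,$$
where $\pi^*_{\mathcal B}$ is $\pi^*$ conditioned on $\mathcal B$.

We next show that every $y\in\mathcal B$ satisfies
$$\tfrac12g(r(y))+\tfrac12g(r(\Phi(y)))\ge G(y).\tag{8}$$
By (2), $r(\Phi(y))\ge r(y)$, which settles the case $r(y)\ge r_0$. If $r(y)<r_0$, then $r_0=r(y_0)$ for some $y_0$ with $\bar m(y_0)>3/8$. Now (2) gives
$$\bar m(y)>\tfrac14,\qquad r_0-r(y)\le\tfrac18,\qquad r(\bar y)-r_0\ge\tfrac14.$$
Thus $\Phi(y)=\bar y$, and $\max_Jg'\le2\min_Jg'$ gives $g(r(\bar y))-g(r_0)\ge g(r_0)-g(r(y))$. This proves (8), so the shortfall is at most $\mathbb E_{\pi^*_{\mathcal B}}G-\mathbb E_pG$.

Let $\lambda=1/(2\beta s_t)$ and $\pi'\propto\pi^\circ e^{-\lambda G}\propto\pi^*_{\mathcal B}\,e^{r/\beta-\lambda G}$. On $\mathcal B$, both $G$ and $r/\beta-\lambda G$ are nondecreasing functions of $r$. Chebyshev's association inequality therefore gives $\mathbb E_{\pi'}G\ge\mathbb E_{\pi^*_{\mathcal B}}G$. Finally, $\pi'$ minimizes $\lambda\mathbb E_\pi G+\mathrm{KL}(\pi\|\pi^\circ)$ over $\pi$. Hence $\lambda\mathbb E_{\pi'}G\le\lambda\mathbb E_pG+\mathrm{KL}(p\|\pi^\circ)$, which proves the lemma. ∎

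Let $h(m,\hat m)=1-\sqrt{\sigma(m)\sigma(\hat m)}-\sqrt{\sigma(-m)\sigma(-\hat m)}$ be the squared Hellinger distance. With $F(m)=\log(1+e^m)$, we have $F''=\sigma'$ and
$$1-h=\exp\Big(F\big(\tfrac{m+\hat m}2\big)-\tfrac12F(m)-\tfrac12F(\hat m)\Big).$$
Consequently, if $\sigma'\ge a$ between $m$ and $\hat m$, and $a(m-\hat m)^2\le8$, then
$$h(m,\hat m)\ge a(m-\hat m)^2/16.\tag{9}$$
For $m,\hat m\in[-S,S]$ we may take $a=\kappa$. Write $m_t=\langle\theta^*,\psi_t\rangle$.

**Lemma 2 (Martingale Bounds).** *Let the observations be adapted to a filtration $(\mathcal G_t)$. Each statement below holds for all $n$ with probability at least $1-\varepsilon$.*

*(a) If $Y_t\in[0,1]$ is adapted, then $\sum_{t\le n}\mathbb E[Y_t\mid\mathcal G_{t-1}]\le2\sum_{t\le n}Y_t+2\log(1/\varepsilon)$.*

*(b) Suppose that, given $\mathcal G_{t-1}$ and $(x_t,y_t,y_t')$, the label has mean $\sigma(m_t)$ and a forecast $\hat m_t$ is determined. Let $L_n^*$ and $\hat L_n$ be the log-likelihoods of the first $n$ labels under $(m_t)$ and $(\hat m_t)$. Then*
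$$\sum_{t\le n}\mathbb E[h(m_t,\hat m_t)\mid\mathcal G_{t-1}]\le\tfrac12(L_n^*-\hat L_n)+\log(1/\varepsilon).$$

**Proof.** For (a), the inequality $e^{-Y}\le1-Y/2$ shows that $\exp\sum_t(\frac12\mathbb E[Y_t\mid\mathcal G_{t-1}]-Y_t)$ is a supermartingale. For (b), the square root of the likelihood ratio in round $t$ has conditional mean $1-\mathbb E[h\mid\mathcal G_{t-1}]$. Hence $\exp(\frac12(\hat L_n-L_n^*)+\sum_t\mathbb E[h\mid\mathcal G_{t-1}])$ is a supermartingale. Apply Ville's inequality to each. ∎

**Lemma 3 (Cohorts).** *With probability at least $1-2\delta'$, every cohort satisfies (2), and*
$$\sum_{t\le T}\rho(\text{prompts in no cohort at round }t)\le Kd^2\ell^2/\kappa.$$

**Proof.** Apply Lemma 2(b) to each point of the net, with $\varepsilon=\delta'e^{-d\ell}$ and with $(x_t,y_t,y_t')$ included in $\mathcal G_{t-1}$. Since $\log\sigma$ is $1$-Lipschitz, the log-likelihood of $\bar\theta_t$ is at least that of $\theta^*$ minus $1$. By (9),
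$$\frac\kappa{16}\sum_{i<t}\langle\bar\theta_t-\theta^*,\psi_i\rangle^2\le\tfrac12+d\ell+\ell\le3d\ell.$$
Therefore $\|\bar\theta_t-\theta^*\|_{V_t}^2\le4+48d\ell/\kappa\le49d\ell/\kappa$. Cauchy–Schwarz and the choice of $\xi$ give (2).

Let $o_t=\rho(\mathrm{wd}_t>\xi)$, which is nonincreasing in $t$. A prompt with $\mathrm{wd}_t(x)>\xi$ lies in no cohort. Whatever $y_t'$ is, the triangle inequality shows that one of the two responses attaining the width gives $\|\psi_t\|_{V_t^{-1}}>\xi/2$. This event thus has conditional probability at least $o_t/2$.

Each occurrence multiplies $\det V_t$ by at least $1+\xi^2/4$, while $\log(\det V_{T+1}/\det V_1)\le d\ell$. So the event occurs at most $8d\ell/\xi^2$ times, and Lemma 2(a) gives $\sum_to_t\le Kd^2\ell^2/\kappa$. Finally, the mass outside all cohorts at round $t$ is at most $o_{\lceil t/2\rceil}$. ∎

For the rest of this subsection, fix a run and condition on the history at its start. Assume (2), which is determined by that history. Policies are supported on the bands, and expectations over $x$ are integrals over $X$ with respect to $\rho$. Define
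$$D(\pi)=\tau\,\mathbb E_x\big[w\,\mathrm{KL}(\pi\|\pi^\circ)\big],\qquad \hat D_k(\pi)=\tau\,\mathbb E_x\big[w\,\mathrm{KL}(\pi\|\hat\pi_k)\big],\qquad b_t(\pi)=\mathbb E_{x,\,y\sim\pi}\,b_t(x,y),$$
$$\mathcal E_k(\pi)=\mathbb E_x\Big[w\sum_y(\pi-\pi^\circ)(y\mid x)\,(\hat r_k-r^*)(x,y)\Big],\qquad \epsilon_k=5\alpha d\ell^2/n_k.$$
We consider only policies with $D(\pi)<\infty$. These include $\hat\pi_k$ and $q_t$, whose log-ratios to $\pi^\circ$ are bounded.

**Lemma 4 (Cumulative Radius).** *In each epoch, with probability at least $1-\delta'$, we have $\sum_tb_t(q_t)\le5d\ell^2$.*

**Proof.** Fix $\varepsilon\in(0,1]$. Start the epoch with $M=S^{-2}I$, and define
$$\omega_t=\min\{1,\varepsilon/\|v_t\|_{M_t^{-1}}\},\qquad M_{t+1}=M_t+\omega_tv_tv_t^\top.$$
Suppose $\|v_t\|_{M_t^{-1}}\le\varepsilon$. Put $g=M_t^{-1}v_t$, and $c_i=\omega_i\langle v_i,g\rangle$ for $i<t$. Then $|c_i|\le\omega_i\|v_i\|_{M_i^{-1}}\,\varepsilon\le\varepsilon^2$ and $v_t-\sum_ic_iv_i=S^{-2}g$. Since $\omega_i^2\le\omega_i$,
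$$S^2\Big\|v_t-\sum_ic_iv_i\Big\|_2^2+\|c\|_2^2\le g^\top M_tg\le\varepsilon^2.$$
Hence $u_t(v_t)\le2\varepsilon^2$.

In every other round, $\det M_t$ grows by a factor of at least $1+\varepsilon^2$. Its total growth is at most $e^{d\ell}$. Taking $\varepsilon^2=a/2$ shows that $u_t(v_t)>a$ in at most $4d\ell/a$ rounds. Integrating over $a\in[1/T,1]$ gives
$$\sum_tu_t(v_t)\le1+4d\ell\log T\le2d\ell^2.$$
The conditional mean of $u_t(v_t)$ is $b_t(q_t)$, so Lemma 2(a) completes the proof. ∎

The *design* of an epoch consists of all its prompts and all its pairs $(a_t,a_t')$.

**Lemma 5 (Linearized Labels).** *Condition on the history before an epoch and on its design. Then*
$$U_t=\langle\theta^*,v_t\rangle+\mu_t+\eta_t,$$
*where $(\eta_t)$ are martingale differences with $|\eta_t|\le24/\kappa$ and conditional variance at most $400\Lambda$. With probability at least $1-\delta'$, we have $\sum_t|\mu_t|\le Kd\ell/\kappa$.*

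**Proof.** Within the epoch, $q_t$ depends only on the state at its start and on the earlier design. The whole design can therefore be generated before any coin, sampler response or label of the epoch. Let $\mathcal G_t$ contain the design and the history through round $t$. Given $\mathcal G_{t-1}$, the variables $y_t',\varsigma_t,\chi_t,z_t$ keep their prescribed law, even if the sampler depends on past labels.

Rounds with $x_t\notin X$ contribute zero. Fix any other round and write $s=\sigma'(\bar m_t)\le1/4$. By (7), both $m_t$ and $\hat m_t$ lie within $1/2$ of $\bar m_t$. On that interval, $s/2\le\sigma'\le2s$. Averaging over the label only, we obtain
$$s|\tilde z_t|\le3,\qquad \mathbb E\tilde z_t^2\le\frac12+\frac{2(2s+4s^2)}{(s/2)^2}\le\frac{25}s.$$
Taylor's theorem and (9) also give
$$\big|\mathbb E\tilde z_t-(m_t-\bar m_t)\big|\le2(m_t-\hat m_t)^2\le64\,h(m_t,\hat m_t)/s.$$

The mean of $s$ over $y_t'$ is $s_t(x_t)$. By (3), it follows that $|U_t|\le12/\kappa$ and $\mathbb E[U_t^2\mid\mathcal G_{t-1}]\le400w/s_t\le400\Lambda$.

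For each value of $y_t'$, the mean of $4\chi_t\varsigma_t(m_t-\bar m_t)$ over the two coins is $r^*(x_t,a_t)-r^*(x_t,a_t')$. Rounding to $\mathcal N$ changes an inner product with $\theta^*$ by at most $1/T$. Hence $\mu_t:=\mathbb E[U_t\mid\mathcal G_{t-1}]-\langle\theta^*,v_t\rangle$ satisfies
$$|\mu_t|\le\frac{256}\kappa\,\mathbb E[h(m_t,\hat m_t)\mid\mathcal G_{t-1}]+\frac1T.$$
The forecaster's prior gives mass at least $e^{-d\ell}$ to a point within $1/T$ of $\theta^*$. Thus $L^*-\hat L\le d\ell+1$. Apply Lemma 2(b), taking $\hat m_t=m_t$ in the rounds with $x_t\notin X$. ∎

For a completed epoch $k$, let $u$ be the radius formed from all its vectors, and put
$$W_k(\pi)=\mathbb E_{x,\,a\sim\pi,\,a'\sim\hat\pi_k}\,u(v(x,a,a')).$$

**Lemma 6 (Estimation Error).** *For each completed epoch $k$, with probability at least $1-3\delta'$, every policy $\pi$ satisfies*
$$|\mathcal E_{k+1}(\pi)|\le\tfrac1{20}\big(D(\pi)+\alpha W_k(\pi)+\alpha W_k(\pi^\circ)+\epsilon_k\big).$$

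**Proof.** Condition as in Lemma 5.

*Step 1: the noise.* We use Freedman's inequality (Freedman, 1975) in the following form. If martingale differences are bounded by $b$ and have total conditional variance at most $V$, their sum exceeds $\sqrt{2Vz}+2bz/3$ in absolute value with probability at most $2e^{-z}$.

By (4), $\|c(v)\|_2^2\le u(v)$ and $\|c(v)\|_\infty\le u(v)$. So for a suitable $K$, and for each $v\in\mathcal N$ and $z\ge0$, the inequality
$$\Big|\sum_tc_t(v)\eta_t\Big|\le K\Big(\sqrt{\Lambda u(v)z}+\frac{u(v)z}\kappa\Big)$$
fails with probability at most $2e^{-2z}$. Let $Z(v)$ be the least $z\ge0$ for which it holds. Then $\mathbb Ee^{Z(v)}\le3$.

Let $P$ be the measure on triples $(x,a,a')$ given by $x\sim\rho$ restricted to $X$, $a\sim\pi^\circ$ and $a'\sim\hat\pi_k$. It is fixed before the epoch and has mass at most $1$. Regard $u$ and $Z$ as functions of the triple. By Markov's inequality and a union bound over $\mathcal N$, with probability at least $1-2\delta'$,
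$$\int e^{Z-\ell}\,dP\le1/T,\qquad \max_{\mathcal N}Z\le2d\ell.\tag{10}$$
We work on this event and that of Lemma 5. The remaining steps are deterministic, so they apply to data-dependent policies as well.

*Step 2: the error at one triple.* With $v=v(x,a,a')$, let $\mathrm{err}=\sum_tc_t(v)U_t-\sqrt w\,\langle\theta^*,\psi(x,a,a')\rangle$. If $u(v)=1$, then $c(v)=0$ and $|\mathrm{err}|\le1/2$. Otherwise, up to a rounding error of $1/T$, it equals
$$\sum_tc_t\eta_t+\sum_tc_t\mu_t-\Big\langle\theta^*,v-\sum_tc_tv_t\Big\rangle.$$
By (4), the last two terms are at most $u\sum_t|\mu_t|$ and $\sqrt u$ in absolute value. In both cases,
$$|\mathrm{err}|\le K\sqrt{\Lambda u(Z+1)}+Kud\ell/\kappa+1/T.$$

*Step 3: change of measure.* Let $f=\pi(a\mid x)/\pi^\circ(a\mid x)$ and $\Gamma=(f-1)^2/(f+1)$. Terms depending only on $x$ cancel in $\mathcal E_{k+1}$, so $\mathcal E_{k+1}(\pi)=\int(f-1)\sqrt w\,\mathrm{err}\,dP$. Put
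$$W=\int(f+1)u\,dP=W_k(\pi)+W_k(\pi^\circ),\qquad A=\int w\,\Gamma\,(Z+1)\,dP.$$
Cauchy–Schwarz and AM–GM give
$$|\mathcal E_{k+1}(\pi)|\le K\sqrt{\Lambda AW}+\frac{Kd\ell}\kappa W+\frac2T\le\frac{\alpha W}{20}+\frac{10K^2\Lambda A}\alpha+\frac2T,\tag{11}$$
provided $K_0\ge40K$. Here $K$ does not depend on $K_0$.

It remains to bound $A$. Let $\varphi=f\log f-f+1$, so that $\int w\varphi\,dP=D(\pi)/\tau$. We have $\Gamma\le2(\sqrt f-1)^2\le2\varphi$. We also have $\Gamma\log\Gamma\le2\varphi$. Indeed, this is immediate for $f\le1$. For $f>1$, it follows from $\Gamma\log\Gamma\le(f-1)\log f$ and $(f+1)\log f\ge2(f-1)$.

Young's inequality gives $\Gamma(Z-\ell)\le\Gamma\log\Gamma+e^{Z-\ell}$, and hence
$$\Gamma(Z+1)\le(2\ell+4)\varphi+e^{Z-\ell}.$$
Combining this with (10) and $\int\Gamma\,dP\le2$, we obtain
$$A\le\min\big\{8\ell D(\pi)/\beta+1/T,\ 6d\ell\big\}.$$

By (5), one of two cases holds.

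- If $\alpha\ge K_0\Lambda\ell/\beta$, then $\Lambda A/\alpha\le(8D(\pi)+2/T)/K_0$. Here we also used $\Lambda\le2/\kappa$ and $\alpha\ge K_0/\kappa$.
- If $\alpha\ge K_0\sqrt{\Lambda T}$, then $\Lambda A/\alpha\le6\alpha d\ell/(K_0^2T)\le\epsilon_k/K_0$.

Since $2/T\le\epsilon_k/K_0$, the claim follows from (11) for large $K_0$. ∎

**Lemma 7 (Cost of a Run).** *Let $p_t=(q_t+\hat\pi_k)/2$. On the events of Lemmas 4 and 6 for all epochs, $\sum_tD(p_t)\le15\alpha d\ell^3$.*

**Proof.** The policy $q_t$ maximizes $\alpha b_t(\pi)-\hat D_k(\pi)$. Comparing it with $\hat\pi_k$ and with a general $\pi$ gives
$$\hat D_k(q_t)\le\alpha b_t(q_t),\qquad \alpha b_t(\pi)\le\hat D_k(\pi)+\alpha b_t(q_t).\tag{12}$$
Adding vectors can only decrease the radius, so $W_k(\pi)\le b_t(\pi)$. Averaging (12) over a completed epoch and using Lemma 4 yields
$$\alpha W_k(\pi)\le\hat D_k(\pi)+\epsilon_k.\tag{13}$$

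We prove by induction that, for all $\pi$,
$$|\mathcal E_k(\pi)|\le D(\pi)/8+\epsilon_k/2.\tag{14}$$
For $k=1$ this holds because $|\mathcal E_1|\le1/2$. Suppose it holds for $k$. Expanding the two Gibbs policies gives
$$\hat D_k(\pi)=\hat D_k(\pi^\circ)+D(\pi)-\mathcal E_k(\pi).$$
At $\pi=\hat\pi_k$, this shows $0\le\hat D_k(\pi^\circ)=\mathcal E_k(\hat\pi_k)-D(\hat\pi_k)\le\epsilon_k/2$. Therefore
$$|\hat D_k(\pi)-D(\pi)|\le D(\pi)/8+\epsilon_k.\tag{15}$$
By (13) and (15), $\alpha W_k(\pi)+\alpha W_k(\pi^\circ)\le\frac98D(\pi)+4\epsilon_k$. Lemma 6 then gives $|\mathcal E_{k+1}(\pi)|\le D(\pi)/8+\epsilon_k/4$. This is (14) for $k+1$, since $\epsilon_{k+1}=\epsilon_k/2$.

In particular, (15) gives $D\le2\hat D_k+2\epsilon_k$ in every epoch. By convexity and (12),
$$D(p_t)\le\tfrac12D(q_t)+\tfrac12D(\hat\pi_k)\le\alpha b_t(q_t)+2\epsilon_k.$$
Each epoch, complete or not, thus contributes at most $15\alpha d\ell^2$. There are at most $1+\log_2T\le\ell$ epochs. ∎

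### A.2 Proof of Theorem 1

There are at most $2(1+\log_2T)\le2\min\{T,\ell\}$ runs, each with at most $T$ epochs. By a union bound, the events of Lemmas 3, 4 and 6 all hold with probability at least $1-(2+8T^2)\delta'\ge1-\delta$.

Split the regret by prompt. By Lemma 3, the prompts outside all cohorts contribute at most $Kd^2\ell^2/\kappa$.

On a cohort, CEPO draws from $p_t$ and applies $\Phi$ with probability $1/2$. By Lemma 1 and (3), the cohort contributes at most $4D(p_t)$ in round $t$. By Lemma 7, each run contributes at most $60\alpha d\ell^3$. Summing over the runs and inserting (5), with $\Lambda$ its largest value among them, gives
$$\mathrm R_{\rm pref}(T)\le K\ell^5\Big(d\min\{\sqrt{\Lambda T},\Lambda/\beta\}+d^2/\kappa\Big).$$
Here $\Lambda\le5$ for fixed and refreshed samplers, and $\Lambda=1/\kappa$ for arbitrary ones. ∎

### A.3 Proof of Theorem 2

Let $L_n(\theta)$ be the log-likelihood of the first $n$ labels. Apply Lemma 2(b) to each $\theta\in\mathcal R$, with the natural filtration and $\varepsilon=\delta/|\mathcal R|$. By (9) and diversity, with probability at least $1-\delta$,
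$$\frac{\kappa\gamma n}{16}\|\theta-\theta^*\|_2^2\le\tfrac12\big(L_n(\theta^*)-L_n(\theta)\big)+\iota\qquad\text{for all }n\text{ and }\theta\in\mathcal R.$$
The left side is nonnegative, so $\theta^*\in\mathcal C_t$. For $t\ge2$, every $\theta\in\mathcal C_t$ also satisfies
$$\|\theta-\theta^*\|_2^2\le e_t^2:=\frac{32\iota}{\kappa\gamma(t-1)}.$$

At each prompt, the function $f=\langle\theta-\theta^*,\phi\rangle/\beta$ has range at most $e_t/\beta$. With $\pi_\lambda\propto\pi^*e^{\lambda f}$,
$$\mathrm{KL}(\pi_\theta\|\pi^*)=\int_0^1\lambda\operatorname{Var}_{\pi_\lambda}(f)\,d\lambda\le\frac{e_t^2}{8\beta^2}.$$
By convexity the same bound holds for $\pi_t$, which is the second claim. Pinsker's inequality gives $\|\pi_t-\pi^*\|_1\le e_t/(2\beta)$ at every prompt.

The estimated and true preference probabilities differ by at most $e_t/4$. Suppressing the sampler and applying (6) with $\theta=\theta^*$,
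$$\zeta(\pi^*)-\zeta(\pi_t)\le(\zeta-\hat\zeta_t)(\pi^*)-(\zeta-\hat\zeta_t)(\pi_t)\le\frac{e_t}4\cdot\frac{e_t}{2\beta}=\frac{4\iota}{\kappa\gamma\beta(t-1)}.$$
Sum over $t\ge2$ and bound the first round by $1$. ∎

### A.4 Proof of Theorem 3

**Part (a).** Let $\Delta=\max\{T^{-1/2},\beta\log(10T)\}\le1/d$ and $n=\lfloor\Delta^{-2}\rfloor\le T$. Use one prompt, responses $\mathcal Y=\{\pm1\}^d$, the uniform reference, and $\phi(y)=y/(2\sqrt d)$. For $\nu\in\{\pm1\}^d$, let $\theta_\nu=\Delta\sqrt d\,\nu$, which has norm at most $1$. Under $\pi_{\rm ref}$ the features have covariance $I/(4d)$, which gives the diversity claim.

Each coordinate in which $y$ differs from $\nu$ lowers the reward by $\Delta$. All logits lie in $[-1,1]$. Against any sampler, each such error therefore lowers the win rate by between $0.19\Delta$ and $\Delta/4$. The comparator errs in each coordinate with probability at most $e^{-\Delta/\beta}\le1/(10T)$. Its total loss relative to the best response is thus at most $d\Delta/40$.

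Flipping $\nu_i$ changes every logit by at most $2\Delta$. The KL divergence per label is then at most $(2\Delta)^2/8$, and over $n$ rounds it is at most $1/2$. By Pinsker's inequality, the two laws of the first $n$ rounds are within total variation $1/2$. For uniform $\nu$, it follows that $\mathbb P(y_{t,i}\ne\nu_i)\ge1/4$ for all $i$ and all $t\le n$. The average regret is therefore at least
$$0.19\,\Delta dn/4-d\Delta/40\ \ge\ 0.0225\,\Delta dn\ \ge\ d/(100\Delta).$$

**Part (b).** Choose unit vectors $f_1,\dots,f_N\in\mathbb R^{d-1}$ with pairwise inner products at most $1/2$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and $\binom N2e^{-(d-1)/8}<1$.

Use $N$ equally likely prompts, responses $\{0,1\}$, and the uniform reference. Set
$$\phi(i,0)=0,\qquad \phi(i,1)=\tfrac45\big(f_i,-\tfrac34\big),\qquad \theta_0=(0,S),\qquad \theta_j=\tfrac S{\sqrt2}(f_j,1)\quad(1\le j\le N).$$
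Under $\theta_0$, response $0$ is always better. Under $\theta_j$, response $1$ is better exactly at prompt $j$. Every reward gap is at least $S/8$, and $e^{-S/8}\le N^{-6}$.

Let $T=N^2$. Playing the worse response loses at least $1/4$ in win rate against either opponent. Since $\beta\le1$, the comparator's total loss relative to the best response is at most $N^{-4}$.

Consider an ideal oracle that always prefers $0$ to $1$ and tosses a fair coin on identical responses. Let $Q$ be the expected number of rounds with $y_t=1$ under this oracle. The interaction under $\theta_0$ can be coupled to agree with the ideal one, except with probability $N^{-4}$. The same holds under $\theta_j$ until response $1$ first appears at prompt $j$.

If $Q\ge N/8$, the expected regret under $\theta_0$ is at least $\frac14(N/8-N^{-2})-N^{-4}\ge N/40$.

Suppose instead that $Q<N/8$. Since $H=1$, the two responses have the same conditional law. Under the ideal oracle, response $1$ therefore appears in fewer than $N/4$ rounds in expectation. So there is a prompt $j$ at which, with probability at least $3/4$, it never appears. By Chebyshev's inequality, prompt $j$ occurs at least $N/2$ times with probability at least $1-4/N\ge7/8$. Under $\theta_j$, the learner thus makes at least $N/2$ errors with probability at least $1/2$. Its expected regret is at least $N/16-N^{-4}\ge N/40$. ∎
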